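\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\priv}{w^{\mathrm{priv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abar}{\bar\alpha}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Minimax Rates for Differentially Private Stochastic Convex\\ Optimization under Coordinate-wise Moment Bounds}
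\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic convex optimization under concentrated differential privacy when each coordinate of the gradient has a bounded $k$-th moment, the model studied by Kamath, Liu, and Zhang~\cite{KLZ22}. Optimal rates in this model were known for smooth losses, $k\ge2$, and Euclidean geometry. We remove all three restrictions. For every $k>1$ and every convex constraint set, we bound the excess risk by a weighted $\ell_1$-diameter of the set, whose weights are the errors of one-dimensional private mean estimation. This can be polynomially smaller than the Euclidean rate. It is optimal up to $\mathrm{polylog}(d)$ factors for every set that is invariant under sign changes of the coordinates. For $\ell_r$-balls with $r>1$, and for strongly convex risks, our bounds are optimal up to constants, even when the gradients have infinite variance. The main tool is a new inequality on reusing heavy-tailed samples across adaptive calls to the Gaussian mechanism.
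\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO), one receives $n$ independent samples from a distribution $\cD$ and looks for a point of a convex set $\cW\subset\R^d$ that nearly minimizes the population risk $L(w)=\E_{x\sim\cD}[\ell(w,x)]$. Under differential privacy (DP)~\cite{DMNS06}, the best possible excess risk for uniformly Lipschitz losses is known in Euclidean space~\cite{BFTT19,FKT20}, and up to logarithmic factors in several other geometries~\cite{AFKT21,BGN21}.

Many losses are not uniformly Lipschitz. Wang, Xiao, Devadas, and Xu~\cite{WXDX20} assumed instead that, at each fixed $w$, every coordinate of $\nabla\ell(w,x)$ has a bounded second moment. Kamath, Liu, and Zhang~\cite{KLZ22} extended the model to moments of order $k\ge2$. For smooth convex losses, a set of constant Euclidean diameter, and $\rho$-concentrated DP ($\rho$-CDP), their main theorem gives excess risk
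\[
\tilde O\left(\min\left\{\frac d{\sqrt n}+\sqrt d\Big(\frac{d^{3/2}}{\sqrt\rho\, n}\Big)^{\frac{k-1}k},\ \min_{1/2\le c\le2}\Big(\frac{d^{(3-c)/2}}{\sqrt n}+\frac{d^{(1+c)/2}}{\rho^{1/4}\sqrt n}\Big)\right\}\right).
\]
Their lower bound is of order $\sqrt d\,\abar$, where
\begin{equation}\label{eq:abar}
\abar=\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt d}{\sqrt\rho\, n}\Big\}^{\frac{k-1}k}.
\end{equation}
For strongly convex losses they obtain $\tilde O(d\abar^2)$, with additional dependence on the condition number. Lowy and Razaviyayn~\cite{LR23} narrowed these gaps, and Asi, Liu, and Tian~\cite{ALT24} closed them in Euclidean geometry.

These later results assume a moment bound on the \emph{norm} of the gradient. Passing from coordinates to a norm can lose a polynomial in $d$. It does so when the variance is infinite, when $\cW$ is far from a Euclidean ball, and when the coordinates have different scales. This leaves open what the optimal rate is under the coordinate-wise assumption itself.

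\subsection{Results}

We show that the rate is governed by $d$ scalar mean estimation problems that share one privacy budget. Suppose that $\E|\nabla_j\ell(w,x)|^k\le\sigma_j^k$ at each $w$. The setting of~\cite{KLZ22} is a special case with $\sigma_j=O(1)$. If coordinate $j$ receives a fraction $p_j$ of the budget, then clipping and adding noise estimates its mean, at one fixed $w$, with error of order
\begin{equation}\label{eq:alpha}
\alpha_j(p)=\sigma_j\left(\frac1{\sqrt n}+\min\Big\{1,\frac1{\sqrt{\rho p_j}\,n}\Big\}^{\frac{k-1}k}\right).
\end{equation}
Taking the infimum over positive vectors $p$ with $\sum_jp_j=1$, define
\begin{equation}\label{eq:Phi}
\Phi(\cW)=\inf_p\ \max_{w,w'\in\cW}\ \sum_{j=1}^d\alpha_j(p)\,|w_j-w'_j|.
\end{equation}
We assume $\rho\le1$ throughout. In the informal statements, $k$ and $r$ are treated as constants.

\begin{theorem}[Informal, see Theorem~\ref{thm:convex}, Corollary~\ref{cor:convex}, and Theorem~\ref{thm:sc}]\label{thm:ub-informal}
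Let $k>1$, let $\cW$ be compact and convex, and let $\ell$ be convex, but not necessarily smooth, with the moment bounds above. A $\rho$-CDP first-order algorithm using $O(n^3)$ gradients outputs $\priv$ with
\[
\E[L(\priv)]-\min_{\cW}L\le O\big(\log^{3/2}(2d)\cdot\Phi(\cW)\big).
\]
When every $\sigma_j$ equals $1$, the expected excess risk can be made
\begin{enumerate}
\item $O(d^{1-1/r}\abar)$ if $\cW$ has constant $\ell_r$-diameter and $1<r\le\infty$;
\item $O(\abar\log(2d))$ if $\cW$ has constant $\ell_1$-diameter;
\item $O(d\abar^2/\lambda)$ if $L$ is $\lambda$-strongly convex.
\end{enumerate}
\end{theorem}

The closest earlier result is that of~\cite{ALT24}. Assuming $\E\sup_w\|\nabla\ell(w,x)\|_2^j\le G_j^j$ for $j\le k$, with $k\ge2$, they achieve the optimal rate $G_2/\sqrt n+G_k(\sqrt d/(\sqrt\rho n))^{1-1/k}$ per unit of Euclidean diameter. Their bound has logarithmic factors in general, and none if each sample's Lipschitz constant is known. The smoothness assumed in~\cite{KLZ22} controls the supremum over $w$, so the rate $\sqrt d\,\abar$ for smooth losses and $k\ge2$ already follows from their work. Zhao et al.~\cite{ZWL24} reach this rate, up to logarithms, for smooth losses with directional moment bounds under approximate DP. Lowy~\cite{Low26} resolves the pure DP version of the problem in~\cite{ALT24}. Theorem~\ref{thm:ub-informal} goes beyond these results in three ways.

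First, it adapts to the geometry. On the $\ell_1$-ball with $k=2$ and constant $\rho$, the bounds of~\cite{KLZ22} and~\cite{ALT24} are $d/\sqrt n$ and $d^{3/4}/\sqrt n$, while ours is $d^{1/4}\log(2d)/\sqrt n$. On a Euclidean ball with unequal scales, the factor $d^{1-1/(2k)}$ in the private term becomes $\|\sigma\|_{2k/(2k-1)}$, up to a logarithm. This norm may be bounded independently of $d$.

Second, it covers $1<k<2$. Tao, Wu, Cheng, and Wang~\cite{TWCW22} studied this range and obtained upper and lower bounds that differ by a polynomial in $d$. Under CDP, our bounds match up to a constant.

Third, it uses no smoothness, and it needs moment bounds only at each fixed $w$. The Lipschitz constant of $\ell(\cdot,x)$ need not have a finite $k$-th moment, and the strongly convex bound contains no condition number.

A bound in terms of norm moments would not give these rates. Consider a gradient with one nonzero entry, of magnitude $d^{1/k}$, in a uniformly random position. It satisfies our assumption with $\sigma_j=1$. Its dual norm is $d^{1/k}$ in every $\ell_r$ geometry, which exceeds our factor $d^{1-1/r}$ whenever $k<r/(r-1)$.

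Other geometries have been studied under stronger assumptions. For smooth losses on polytopes and $k=2$, Hu, Ni, Xiao, and Wang~\cite{HNXW22} obtain $\tilde O((\varepsilon n)^{-1/3})$ under pure $\varepsilon$-DP. On the $\ell_1$-ball, and ignoring logarithms, our bound with $\rho=\varepsilon^2$ is smaller when $\varepsilon n\gg d^{3/2}$, and theirs is smaller in higher dimensions. Su, Zhao, and Wang~\cite{SZW23} consider heavy tails in $\ell_r$ spaces. Asi, Duchi, Fallah, Javidbakht, and Talwar~\cite{ADFJT21} use unequal clipping and noise across coordinates to minimize the \emph{empirical} risk. For sub-Gaussian gradients they identify the factor $\|\sigma\|_1$, which is the limit of ours as $k\to\infty$.

Our lower bounds show that $\Phi$ is the right quantity for a large class of sets. Call $\cW$ \emph{unconditional} if it is invariant under changing the sign of any coordinate.

\begin{theorem}[Informal, see Theorems~\ref{thm:lb-sc} and~\ref{thm:lb-c}]
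For every $k>1$, every $\sigma$, and every unconditional $\cW$, the worst-case expected excess risk of any $\rho$-CDP algorithm is $\Omega(\Phi(\cW)/\log^{3/2}(2d))$. When every $\sigma_j$ equals $1$, it is $\Omega(d^{1-1/r}\abar)$ on the unit $\ell_r$-ball for $1\le r\le\infty$, and $\Omega(d\abar^2/\lambda)$ for $\lambda$-strongly convex losses.
\end{theorem}

The convex lower bound uses non-smooth losses. We do not claim that $\Phi$ is optimal for the smooth subclass, for sets that are not unconditional, or for $\rho\gg1$.

The upper bounds rest on the following statement about adaptive data analysis. It compares a sample that has been used many times with a fresh one. We prove it in Appendix~\ref{app:reuse}.

\begin{theorem}[Reuse inequality]\label{thm:reuse}
Let $q\ge2$, $0<\rho_0\le1/(25q)$, and $\theta>0$. Let $x_1,\dots,x_m,x'$ be independent samples from $\cD$. In round $t=1,\dots,T$, an analyst chooses a map $f_t:\cX\to\R^d$ as a measurable function of $y_1,\dots,y_{t-1}$, and receives
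\[
y_t=\sum_{i=1}^mf_t(x_i)+\mathcal N\big(0,(2T/\rho_0)I\big).
\]
Suppose that every possible choice satisfies $\sup_x\|f_t(x)\|_2\le1$ and $\E_{x\sim\cD}\|f_t(x)\|_2^q\le\theta^q$. Write $y=(y_1,\dots,y_T)$. Then for every $i$ and every bounded measurable $H$,
\[
\big|\E H(y,x_i)-\E H(y,x')\big|\le\theta\,\Big(\E|H(y,x')|^{\frac q{q-1}}\Big)^{\frac{q-1}q}.
\]
\end{theorem}

For example, an event of probability $\theta^q$ for a fresh sample has probability at most $2\theta^q$ for a reused one. The constant $2$ does not deteriorate as $\theta\to0$, unlike the factor given by the generic R\'enyi divergence bound.

\subsection{Techniques}

As in~\cite{KLZ22}, we run a first-order method whose gradients come from a private mean estimator that is applied repeatedly to the same samples. The iterates therefore depend on the data. The analysis of~\cite{KLZ22} handles this by a covering argument, which requires smoothness and costs powers of $d$. The analysis of~\cite{ALT24} compares with the unclipped empirical risk, and so pays for the norm of the gradient. Coordinate-wise clipping avoids that cost, but the clipped gradients are no longer gradients of a convex function.

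We do not try to show that the gradient estimates are accurate at the iterates. We only compare an iterate $w$ with a fixed point $u$. For a convex loss, $\ip{\nabla\ell(w,x)-\nabla\ell(u,x)}{w-u}\ge0$. After clipping, this inequality can fail. The amount by which it fails is nonnegative and bounded, and its mean on a fresh sample is at most a weighted sum of \emph{scalar} clipping biases. Theorem~\ref{thm:reuse} carries this bound over to the reused samples at the cost of a constant. What remains is to estimate the gradient at $u$, which does not depend on the data. This one-sided guarantee is enough to solve regularized problems, and a sequence of those solves the original problem.

To prove Theorem~\ref{thm:reuse}, we follow the likelihood ratio between the runs with and without a given sample. It is a martingale that moves little unless the sample has a large query value. Conversely, while it stays close to $1$, large query values remain rare. Gaussian hypercontractivity closes this induction in $L^q$.

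Several ingredients are borrowed. That privacy implies generalization goes back to~\cite{DFH15}. Feldman and Steinke~\cite{FS18} and Shenfeld and Ligett~\cite{SL23} showed that Gaussian noise gives guarantees that scale with the variance of the queries. Theorem~\ref{thm:reuse} is a higher-moment relative of their results, and its last step is a H\"older change of measure as in~\cite{EGI21}. Our outer loop is a form of localization~\cite{FKT20,AFKT21}, carried out on the population risk as in~\cite{ALT24}. The inner loop is regularized dual averaging~\cite{Nes09,Xia10}, with the weights and potential of its conditional gradient interpretation~\cite{Bac15}.

\section{Preliminaries}

From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. For a real random variable $Y$, we write $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$.

\subsection{Privacy Preliminaries}

\begin{definition}[CDP~\cite{BS16}]
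An algorithm $\mathcal A$ is $\rho$-CDP if, whenever $X$ and $X'$ differ in one record, the R\'enyi divergence of order $a$ between $\mathcal A(X)$ and $\mathcal A(X')$ is at most $\rho a$ for all $a>1$.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:cdp}
Adding $\mathcal N(0,\frac{\Delta^2}{2\rho}I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\rho$-CDP. The parameters $\rho$ add under adaptive composition and are preserved by post-processing. If $\mathcal A$ is $\rho$-CDP and $X,X'$ differ in at most $K$ records, then $\mathrm{KL}(\mathcal A(X)\,\|\,\mathcal A(X'))\le\rho K^2$. Finally, $\rho$-CDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

\subsection{Optimization Preliminaries}

A function $h$ is $\omega$-strongly convex with respect to a norm if
\[
h(tw+(1-t)w')\le th(w)+(1-t)h(w')-\tfrac\omega2t(1-t)\|w-w'\|^2\qquad\text{for all }t\in[0,1].
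\]
If $w'$ minimizes such a function over $\cW$, then $h(w)\ge h(w')+\frac\omega2\|w-w'\|^2$ on $\cW$.

\begin{definition}
A norm is \emph{admissible with exponent $s$} if $2\le s\le2+\ln d$ and $\|v\|=\|(a_jv_j)_j\|_{s/(s-1)}$ for some positive weights $a_j$. Its dual norm is $\|z\|_*=\|(z_j/a_j)_j\|_s$.
\end{definition}

For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is differentiable and $(r-1)$-strongly convex with respect to $\|\cdot\|_r$~\cite{BCL94}. Hence, for an admissible norm,
\[
\psi(v)=\tfrac{s-1}2\|v\|^2
\]
is differentiable and $1$-strongly convex with respect to that norm.

\subsection{Problem Setup}

The input consists of $n\ge4$ independent samples from a distribution $\cD$ on $\cX$, and $0<\rho\le1$. We write $w^*$ for a minimizer of $L$ over $\cW$. Expected excess risks are taken over both the samples and the algorithm.

\begin{assumption}\label{assn}
The following hold for known $k>1$ and $\sigma_1,\dots,\sigma_d>0$.
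\begin{enumerate}
\item The set $\cW\subset\R^d$ is compact and convex, and has more than one point.
\item Each $\ell(\cdot,x)$ is convex on $\cW$, each $\ell(w,\cdot)$ is integrable, and $\nabla\ell(w,x)$ is a fixed measurable choice of subgradient.
\item For each $w\in\cW$ and $j\in[d]$, we have $\E_{x\sim\cD}|\nabla_j\ell(w,x)|^k\le\sigma_j^k$.
\end{enumerate}
\end{assumption}

In~\cite{KLZ22}, the central moments are at most $1$ and the mean gradient has norm at most $R=O(1)$. This implies item 3 with $\sigma_j=1+R$. We do not use their further assumptions of smoothness, nonnegativity, and a vanishing gradient at the optimum.

The vector $\mu(w)=\E\nabla\ell(w,x)$ is a subgradient of $L$ at $w$, and $|\mu_j(w)|\le\sigma_j$. So $L$ is $\|\sigma\|_*$-Lipschitz in any admissible norm.

A \emph{split} is a positive vector $p$ with $\sum_jp_j=1$. We write $\alpha(p)$ for the vector defined in~\eqref{eq:alpha}, and set
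\[
q(p)=\max\{2,\ k,\ \ln(p_{\max}/p_{\min})\}.
\]

\section{A Framework Based on One-Sided Gradient Estimates}

This section isolates what the optimizer needs from the mean estimator. Fix an admissible norm. An \emph{oracle} holds $m$ independent samples and answers $T=T(m)$ queries $w_1,\dots,w_T\in\cW$ with vectors $G_1,\dots,G_T$. Each query is a measurable function of the earlier answers.

\begin{definition}\label{def:accurate}
An oracle is \emph{$B$-accurate} if, for every rule for choosing queries, every $t\le T$, and every deterministic $u\in\cW$,
\begin{align}
\E\ip{G_t}{w_t-u}&\ge\ip{\mu(u)}{\E w_t-u}-B\big(\E\|w_t-u\|^2\big)^{1/2},\label{eq:O1}\\
\E\|G_t\|_*^2&\le TB^2.\label{eq:O2}
\end{align}
\end{definition}

The right side of~\eqref{eq:O1} involves the population gradient at $u$, and not at $w_t$. The definition thus allows $G_t$ to be a poor estimate of $\mu(w_t)$.

\begin{algorithm}[ht]
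\caption{Localized dual averaging}\label{alg:frame}
\begin{algorithmic}[1]
\State \textbf{Input:} $n'\ge2$ samples, a starting point $w^0\in\cW$, a weight $\omega>0$, an oracle
\State $S\gets\lfloor\log_2n'\rfloor$ and $h_1(w)\gets\omega\,\psi(w-w^0)$
\For{$i=1,\dots,S$}
\State Start the oracle on $m_i=\lfloor n'/2^i\rfloor$ unused samples; set $T\gets T(m_i)$ and $z_1\gets0$
\For{$t=1,\dots,T$}
\State Query $w_t=\argmin_{w\in\cW}\{h_i(w)+\ip{z_t}w\}$ and receive $G_t$
\State $z_{t+1}\gets(1-\eta_t)z_t+\eta_tG_t$, where $\eta_t=2/(t+1)$
\EndFor
\State $h_{i+1}(w)\gets8\big(h_i(w)+\ip{z_{T+1}}w-\min_{v\in\cW}\{h_i(v)+\ip{z_{T+1}}v\}\big)$
\EndFor
\State \textbf{Output:} $\priv=\argmin_{w\in\cW}h_{S+1}(w)$
\end{algorithmic}
\end{algorithm}

Each $h_i$ in Algorithm~\ref{alg:frame} is a multiple of $\psi(\cdot-w^0)$ plus an affine function. For the Euclidean norm, every minimization is therefore a projection onto $\cW$. The next theorem is proved in Appendix~\ref{app:frame}.

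\begin{theorem}\label{thm:frame}
Suppose that Assumption~\ref{assn} holds, that the oracle on $m$ samples is $(n'B/m)$-accurate for every $m\le n'$, and that $\|\sigma\|_*\le(n')^2B$. Then Algorithm~\ref{alg:frame} satisfies
\[
\E L(\priv)-L(w^*)\le\omega\,\psi(w^*-w^0)+O(B^2/\omega).
\]
\end{theorem}

\section{The Mean Estimation Oracle}

Our oracle, Algorithm~\ref{alg:oracle}, clips each coordinate, averages, and adds Gaussian noise. Estimators of this form are standard~\cite{BD14,KSU20}. Following~\cite{KLZ22}, the thresholds balance the bias against the noise averaged over the whole run, and not against the noise of one step.

\begin{algorithm}[ht]
\caption{Coordinate-wise clipped Gaussian oracle}\label{alg:oracle}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $x_1,\dots,x_m$, a split $p$, parameters $\rho,k,\sigma$
\State $q\gets q(p)$ and $\rho_0\gets\rho/(25q)$
\State For each $j$: $N_j\gets m\sqrt{\rho_0p_j}$, \ $b_j\gets\sigma_j\min\{1,1/N_j\}^{(k-1)/k}$, \ $\tau_j\gets N_jb_j$
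\State $T\gets\lceil\max_jN_j^2\rceil$
\State Let $g_j(w,x)$ be the projection of $\nabla_j\ell(w,x)$ onto $[-\tau_j,\tau_j]$
\State \textbf{On query $w_t$:} draw $Z_t\sim\mathcal N(0,I)$ and return $G_{t,j}=\frac1m\sum_{i=1}^mg_j(w_t,x_i)+\sqrt{2T}\,b_jZ_{t,j}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
The $T$ answers of Algorithm~\ref{alg:oracle} are jointly $\rho$-CDP. Moreover, there is an absolute constant $C_0\ge1$ such that the following holds under Assumption~\ref{assn}. For every $m\le n$ and every admissible norm with exponent $s$, the oracle is $(nB/m)$-accurate, where
\begin{equation}\label{eq:B}
B=C_0\sqrt{s\,q(p)}\ \|\alpha(p)\|_*.
\end{equation}
\end{theorem}

Apart from the factor $\sqrt{s\,q(p)}$, this is the error of a single non-adaptive estimate that spends the entire privacy budget. The proof, in Appendix~\ref{app:oracle}, is where we use Theorem~\ref{thm:reuse}.

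\section{Algorithms for SCO with Coordinate-wise Moment Bounds}

We now run Algorithm~\ref{alg:frame} with Algorithm~\ref{alg:oracle} as its oracle. A phase with $m$ samples evaluates $mT\le m+\rho p_{\max}m^3$ gradients. The total is at most $n+\rho p_{\max}n^3$.

\begin{lemma}\label{lem:private}
Any algorithm that accesses the data only through successive runs of Algorithm~\ref{alg:oracle} on fixed disjoint batches is $\rho$-CDP.
\end{lemma}

\begin{proof}
Two neighboring datasets differ in at most one batch. The runs before that batch have the same law on both datasets. Given those runs, the run on that batch is $\rho$-CDP. The later runs are post-processing.
\end{proof}

\subsection{Convex Setting}

\begin{theorem}[Convex]\label{thm:convex}
Suppose that Assumption~\ref{assn} holds. Fix a split $p$ and an admissible norm with exponent $s$, and let $M$ be the diameter of $\cW$ in this norm. With $n'=n$, $B$ as in~\eqref{eq:B}, and $\omega=B/(\sqrt sM)$, Algorithm~\ref{alg:frame} is $\rho$-CDP and
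\[
\E L(\priv)-L(w^*)\le O\big(s\sqrt{q(p)}\cdot M\,\|\alpha(p)\|_*\big).
\]
\end{theorem}

\begin{proof}
Privacy is Lemma~\ref{lem:private}. Since $\sigma_j\le\sqrt n\,\alpha_j(p)$, we have $\|\sigma\|_*\le\sqrt nB$. Theorems~\ref{thm:frame} and~\ref{thm:oracle} then bound the excess risk by $\omega sM^2/2+O(B^2/\omega)=O(\sqrt sMB)$.
\end{proof}

Choosing the split and the norm gives the convex part of Theorem~\ref{thm:ub-informal}. These choices do not depend on the data, and are made in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:convex}
Under Assumption~\ref{assn}, each of the following bounds on the expected excess risk is achieved by a $\rho$-CDP algorithm.
\begin{enumerate}
\item For every $\cW$: \ $O\big(\sqrt k\,\log^{3/2}(2d)\,\Phi(\cW)\big)$.
\item If every $\sigma_j$ equals $1$ and $\cW$ has $\ell_r$-diameter $M$, where $1\le r\le\infty$:
\[
O\Big(\sqrt k\,\min\Big\{\frac1{1-1/r},\ \log(2d)\Big\}\,M\,d^{1-1/r}\,\abar\Big).
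\]
\item If $\cW$ has Euclidean diameter $M$:
\[
O\left(\sqrt{k+\log(2d)}\cdot M\left(\frac{\|\sigma\|_2}{\sqrt n}+\frac{\|\sigma\|_{2k/(2k-1)}}{(\sqrt\rho\,n)^{(k-1)/k}}\right)\right).
\]
\end{enumerate}
\end{corollary}

\subsection{Strongly Convex Setting}

Here we use the restarting scheme of~\cite{HK14,FKT20}. Let $J=\lfloor\log_2n\rfloor-1$. For $i=J,J-1,\dots,1$, run Algorithm~\ref{alg:frame} on $\lfloor n/2^i\rfloor$ unused samples, with the Euclidean norm and $\omega=\lambda/8$. The first run starts anywhere in $\cW$, and each later run starts from the preceding output. The analysis is in Appendix~\ref{app:sc}.

\begin{theorem}[Strongly convex]\label{thm:sc}
Suppose that Assumption~\ref{assn} holds and that $L$ is $\lambda$-strongly convex in the Euclidean norm. For every split $p$, this procedure is $\rho$-CDP, and its last output satisfies
\[
\E L(\priv)-L(w^*)\le O\big(q(p)\,\|\alpha(p)\|_2^2/\lambda\big).
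\]
If every $\sigma_j$ equals $1$, the uniform split gives $O(kd\abar^2/\lambda)$.
\end{theorem}

\begin{remark}\label{rem:nonconvex}
For $1<k\le2$ and the uniform split, Theorems~\ref{thm:convex} and~\ref{thm:sc} do not require the individual losses to be convex. It is enough that $\mu(w)$ is a subgradient of the convex function $L$. We verify this at the end of Appendix~\ref{app:oracle}.
\end{remark}

\section{Lower Bounds for SCO with Coordinate-wise Moment Bounds}

Both lower bounds use the next two lemmas, which are proved in Appendix~\ref{app:lb}. The first combines the rare-event distributions of~\cite{BD14} with the information bound behind the CDP Fano inequality of~\cite{KLZ22}. The second is Le Cam's two-point method.

\begin{lemma}\label{lem:signs}
Let $\nu$ be uniform on $\{\pm1\}^m$, and let $\pi=\min\{1,\sqrt m/(16\sqrt\rho\,n)\}$. Given $\nu$, let each of $n$ records independently equal a point $x^\nu$ with probability $\pi$, and $0$ otherwise. Then every $\rho$-CDP estimator $\hat\nu\in\{\pm1\}^m$ is wrong in at least $m/4$ coordinates in expectation.
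\end{lemma}

\begin{lemma}\label{lem:lecam}
Fix $x^\circ\in\R^d$. Let $\cD_\pm$ be the law of $\xi x^\circ$, where $\xi\in\{\pm1\}$ has mean $\pm1/(4\sqrt n)$. Suppose that the excess risks under $\cD_+$ and $\cD_-$ sum to at least $\Gamma$ at every point of $\cW$. Then every algorithm has expected excess risk at least $\Gamma/4$ under one of the two distributions.
\end{lemma}

\subsection{Strongly Convex Loss Functions}

For $k\ge2$, the following rate appears in~\cite{KLZ22,LR23}. We give a proof that covers all $k>1$.

\begin{theorem}[Strongly convex case]\label{thm:lb-sc}
Let $k>1$, $\lambda>0$, and $\sigma_j=1$ for all $j$. There are a set $\cW$ and a $\lambda$-strongly convex loss such that every $\rho$-CDP algorithm has expected excess risk $\Omega(d\abar^2/\lambda)$ on some distribution satisfying Assumption~\ref{assn}.
\end{theorem}

\begin{proof}
Take $\cW=[-\frac1{2\lambda},\frac1{2\lambda}]^d$ and $\ell(w,x)=\frac\lambda2\|w\|_2^2-\frac12\ip xw$. Whenever $\E|x_j|^k\le1$ for all $j$, Assumption~\ref{assn} holds and the excess risk is $\frac\lambda2\|w-\E x/(2\lambda)\|_2^2$.

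Apply Lemma~\ref{lem:signs} with $m=d$, $x^\nu=\pi^{-1/k}\nu$, and $\hat\nu=\sign(\priv)$, breaking ties arbitrarily. Each wrong sign costs at least $\pi^{2(k-1)/k}/(8\lambda)$, which gives the private term. Lemma~\ref{lem:lecam} applies with $x^\circ=(1,\dots,1)$ and $\Gamma=d/(64\lambda n)$, which gives the other term.
\end{proof}

\subsection{Convex Loss Functions}

For fixed $n,\rho,k,\sigma$, let $\mathcal R(\cW)=\sup_\ell\inf_{\mathcal A}\sup_{\cD}\,(\E L(\priv)-L(w^*))$. Here $\mathcal A$ ranges over $\rho$-CDP algorithms with values in $\cW$, and $(\ell,\cD)$ must satisfy Assumption~\ref{assn}.

\begin{theorem}[Convex case]\label{thm:lb-c}
If $\cW$ is unconditional, then $\mathcal R(\cW)=\Omega(\Phi(\cW)/\log^{3/2}(2d))$. If $\cW$ is the unit $\ell_r$-ball, $1\le r\le\infty$, and every $\sigma_j$ equals $1$, then $\mathcal R(\cW)=\Omega(d^{1-1/r}\abar)$.
\end{theorem}

The proof, in Appendix~\ref{app:lb-c}, hides a vertex of a box inscribed in $\cW$. It uses an absolute-value loss, as in the $\ell_1$ lower bound of~\cite{AFKT21}. The minimax theorem then relates the hardest box to the best split.

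\appendix

\section{Useful Inequalities}

The first lemma is the moment form of Bernstein's inequality; see~\cite[Chapter 2]{BLM13}.

\begin{lemma}\label{lem:bernstein}
Let $Y_1,\dots,Y_m$ be i.i.d.\ with $|Y_i|\le\tau$ and $\E Y_i^2\le v$. For $s\ge2$,
\[
\Big\|\frac1m\sum_iY_i-\E Y_1\Big\|_{L^s}=O\Big(\sqrt{\frac{sv}m}+\frac{s\tau}m\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:hyper}
Let $Z\sim\mathcal N(0,1)$, $q\ge2$, and $\Lambda,a\ge0$. Then
\[
\big\|\Lambda e^{aZ-a^2/2}-1\big\|_{L^q}^2\le(\Lambda-1)^2+\Lambda^2\big(e^{(q-1)a^2}-1\big).
\]
\end{lemma}

\begin{proof}
Let $c=(q-1)^{-1/2}$, and define $(UF)(z)=\E F(cz+\sqrt{1-c^2}\,Z)$. Gaussian hypercontractivity~\cite{Nel73} states that $\|(UF)(Z)\|_{L^q}\le\|F(Z)\|_{L^2}$. Take $F(z)=\Lambda e^{bz-b^2/2}-1$ with $b=a/c$. Then $(UF)(z)=\Lambda e^{az-a^2/2}-1$, and
\[
\E F(Z)^2=\Lambda^2e^{b^2}-2\Lambda+1=(\Lambda-1)^2+\Lambda^2(e^{b^2}-1).\qedhere
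\]
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:frame}}\label{app:frame}

The function $h_i$ is differentiable, nonnegative on $\cW$, and strongly convex with parameter $\omega_i=8^{i-1}\omega$. Let $u_i$ minimize $L+h_i$ over $\cW$. Since $m_i\ge n'/2^{i+1}$, the oracle in phase $i$ is $B_i$-accurate with $B_i=2^{i+1}B$.

\begin{lemma}\label{lem:phase}
For every $i\le S$, we have $\E h_{i+1}(u_i)\le72B_i^2/\omega_i=O(2^{-i}B^2/\omega)$.
\end{lemma}

\begin{proof}
Condition on the earlier phases. Then $h=h_i$ and $u=u_i$ are deterministic, and the current batch is still i.i.d.

\emph{Step 1: each answer points towards $u$, up to a small error.} We use Minty's device of perturbing the comparison point. Fix $t$, and let $\bar w=\E w_t\in\cW$. For $\epsilon\in(0,1)$, the point $u^\epsilon=u+\epsilon(\bar w-u)$ is deterministic and lies in $\cW$. By the subgradient inequality and the optimality of $u$,
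\[
\ip{\mu(u^\epsilon)}{\bar w-u^\epsilon}=\frac{1-\epsilon}\epsilon\ip{\mu(u^\epsilon)}{u^\epsilon-u}\ge\frac{1-\epsilon}\epsilon\big(L(u^\epsilon)-L(u)\big)\ge\frac{1-\epsilon}\epsilon\big(h(u)-h(u^\epsilon)\big).
\]
Apply~\eqref{eq:O1} at $u^\epsilon$ and let $\epsilon\to0$. With $D=(\E\|w_t-u\|^2)^{1/2}$, this gives
\[
\E\ip{G_t}{w_t-u}\ge-\ip{\nabla h(u)}{\bar w-u}-B_iD.
\]
Strong convexity gives $\E h(w_t)-h(u)\ge\ip{\nabla h(u)}{\bar w-u}+\omega_iD^2/2$. Adding the two inequalities,
\begin{equation}\label{eq:progress}
\E\big[\ip{G_t}{w_t-u}+h(w_t)-h(u)\big]\ge\frac{\omega_iD^2}2-B_iD\ge-\frac{B_i^2}{2\omega_i}.
\end{equation}

\emph{Step 2: a potential argument.} Let $\varphi(z)=\min_{w\in\cW}\{h(w)+\ip zw\}$, and define
\[
P_t=h(u)+\ip{z_t}u-\varphi(z_t).
\]
Then $h_{i+1}(u)=8P_{T+1}$, and $P_t=h(u)-h(w_t)+\ip{z_t}{u-w_t}$ for $t\le T$. For every $w\in\cW$, strong convexity gives
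\begin{align*}
h(w)+\ip{z_{t+1}}w&\ge\varphi(z_t)+\frac{\omega_i}2\|w-w_t\|^2+\ip{z_{t+1}-z_t}w\\
&\ge\varphi(z_t)+\ip{z_{t+1}-z_t}{w_t}-\frac{\|z_{t+1}-z_t\|_*^2}{2\omega_i}.
\end{align*}
The last expression is therefore a lower bound on $\varphi(z_{t+1})$. Since $z_{t+1}-z_t=\eta_t(G_t-z_t)$,
\begin{align*}
P_{t+1}&\le P_t+\eta_t\ip{G_t-z_t}{u-w_t}+\frac{\eta_t^2\|G_t-z_t\|_*^2}{2\omega_i}\\
&=(1-\eta_t)P_t-\eta_t\big[\ip{G_t}{w_t-u}+h(w_t)-h(u)\big]+\frac{\eta_t^2\|G_t-z_t\|_*^2}{2\omega_i}.
\end{align*}
The vector $z_t$ is zero or a convex combination of earlier answers, so~\eqref{eq:O2} implies $\E\|G_t-z_t\|_*^2\le4TB_i^2$. Put $A_t=\E P_t-B_i^2/(2\omega_i)$. By~\eqref{eq:progress},
\[
A_{t+1}\le(1-\eta_t)A_t+2\eta_t^2TB_i^2/\omega_i.
\]
Multiplying by $t(t+1)$ gives $t(t+1)A_{t+1}\le(t-1)tA_t+8TB_i^2/\omega_i$. Summing over $t\le T$ yields $A_{T+1}\le8B_i^2/\omega_i$. Hence $\E P_{T+1}\le9B_i^2/\omega_i$.
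\end{proof}

Since each $h_i$ is nonnegative on $\cW$, the definition of the points $u_i$ gives
\[
L(u_1)\le L(w^*)+h_1(w^*),\qquad L(u_{i+1})\le L(u_i)+h_{i+1}(u_i).
\]
Summing and applying Lemma~\ref{lem:phase},
\[
\E L(u_S)\le L(w^*)+\omega\psi(w^*-w^0)+O(B^2/\omega).
\]

It remains to pass from $u_S$ to $\priv$. The function $h_{S+1}$ attains its minimum value $0$ at $\priv$, so $h_{S+1}(u_S)\ge\frac12 8^S\omega\|u_S-\priv\|^2$. Lemma~\ref{lem:phase} now gives
\[
\E\|u_S-\priv\|=O(4^{-S}B/\omega)=O\big(B/((n')^2\omega)\big).
\]
As $L$ is Lipschitz with constant $\|\sigma\|_*\le(n')^2B$, we conclude that $\E L(\priv)-\E L(u_S)\le O(B^2/\omega)$. \qed

\subsection{Proof of Theorem~\ref{thm:reuse}}\label{app:reuse}

Let $q'=q/(q-1)$ and $\gamma=\sqrt{\rho_0/(2T)}$. Write the noise in round $t$ as $Z_t/\gamma$, with $Z_t\sim\mathcal N(0,I)$. Fix $i$, and define
\[
\zeta_t=\gamma\big(f_t(x')-f_t(x_i)\big),\qquad a_t=\|\zeta_t\|_2\le2\gamma,\qquad\Lambda_t=\prod_{l=1}^t\exp\big(\ip{\zeta_l}{Z_l}-a_l^2/2\big),
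\]
with $\Lambda_0=1$. Given all $m+1$ samples, $\Lambda_t$ is the density of $y_{\le t}$ when $x_i$ is replaced by $x'$, divided by its actual density. Exchanging $x_i$ and $x'$ preserves the joint law of the samples. Therefore, for every bounded measurable $F$,
\[
\E F(y_{\le t},x_i)=\E\big[\Lambda_tF(y_{\le t},x')\big].
\]
Set $\delta_t=\|\Lambda_t-1\|_{L^q}$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\big|\E F(y_{\le t},x_i)-\E F(y_{\le t},x')\big|\le\delta_t\,\|F(y_{\le t},x')\|_{L^{q'}}.
\end{equation}
It thus suffices to prove $\delta_T\le\theta$. We show by induction that $\delta_t^2\le t\theta^2/T$. This holds for $t=0$. Assume it holds for $t-1$, so that $\delta_{t-1}\le\theta$.

\emph{The query remains small on the reused sample.} The map $f_t$ is determined by $y_{\le t-1}$, which is independent of $x'$. Hence $\E\|f_t(x')\|_2^q\le\theta^q$. Apply~\eqref{eq:holder} at time $t-1$ to $F=\|f_t(\cdot)\|_2^q$. Since $0\le F\le1$, we have $F^{q'}\le F$, and so
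\[
\E\|f_t(x_i)\|_2^q\le\theta^q+\theta\cdot(\theta^q)^{1/q'}=2\theta^q.
\]
It follows that $\|a_t\|_{L^q}\le3\gamma\theta$, and then
\begin{equation}\label{eq:increment}
\|\Lambda_{t-1}a_t\|_{L^q}\le2\gamma\,\delta_{t-1}+\|a_t\|_{L^q}\le5\gamma\theta.
\end{equation}

\emph{The likelihood ratio moves little.} Let $\mathcal F$ be generated by all the samples and $Z_1,\dots,Z_{t-1}$. Given $\mathcal F$, the variable $\ip{\zeta_t}{Z_t}$ has law $\mathcal N(0,a_t^2)$. Also $(q-1)a_t^2\le2q\rho_0/T\le1$, and $e^x-1\le2x$ on $[0,1]$. Lemma~\ref{lem:hyper} therefore gives
\[
\big(\E[\,|\Lambda_t-1|^q\mid\mathcal F\,]\big)^{2/q}\le(\Lambda_{t-1}-1)^2+2q\,\Lambda_{t-1}^2a_t^2.
\]
Take the $L^{q/2}$ norm of both sides. By the triangle inequality and~\eqref{eq:increment},
\[
\delta_t^2\le\delta_{t-1}^2+2q\|\Lambda_{t-1}a_t\|_{L^q}^2\le\delta_{t-1}^2+50q\gamma^2\theta^2=\delta_{t-1}^2+\frac{25q\rho_0\theta^2}T\le\frac{t\theta^2}T.
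\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\paragraph{Privacy.}
Define $f_t(x)=(\sqrt{p_j}\,g_j(w_t,x)/\tau_j)_j$, so that $\|f_t(x)\|_2\le1$. Rescale the answers by $y_{t,j}=m\sqrt{p_j}\,G_{t,j}/\tau_j$. Since $\tau_j=m\sqrt{\rho_0p_j}\,b_j$,
\[
y_t=\sum_{i=1}^mf_t(x_i)+\sqrt{2T/\rho_0}\ Z_t.
\]
This is the mechanism of Theorem~\ref{thm:reuse}. The sum has sensitivity $2$, so by Lemma~\ref{lem:cdp} each answer is $(\rho_0/T)$-CDP. The whole run is $\rho_0$-CDP, and $\rho_0\le\rho$.

\paragraph{Scalar estimates.}
For every fixed $w$ and $j$,
\begin{equation}\label{eq:scalar}
\E|\nabla_j\ell(w,x)-g_j(w,x)|\le b_j,\qquad\E|g_j(w,x)/\tau_j|^k\le1/N_j.
\end{equation}
Indeed, if $N_j\ge1$, then $\tau_j=\sigma_jN_j^{1/k}$. The two left sides are then at most $\sigma_j^k\tau_j^{1-k}=b_j$ and $\sigma_j^k/\tau_j^k=1/N_j$. If $N_j<1$, they are at most $\sigma_j=b_j$ and $1$.

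Put $\kappa=5\sqrt q\,n/m\ge1$. Since $N_j=\sqrt{\rho p_j}\,n/\kappa$,
\begin{equation}\label{eq:kappa}
b_j+\sigma_j/\sqrt m\le\kappa\,\alpha_j(p).
\end{equation}
We will prove that the oracle is $O(\sqrt s\,\kappa\|\alpha(p)\|_*)$-accurate, which is the claim. We use twice that, because $s\ge2$, every random vector $Y$ satisfies
\begin{equation}\label{eq:coord}
(\E\|Y\|_*^2)^{1/2}\le(\E\|Y\|_*^s)^{1/s}=\big\|(\|Y_j\|_{L^s})_j\big\|_*.
\end{equation}

\paragraph{The second moment.}
We have $\tau_j\le\sqrt T\,b_j$ and $\|Z_{t,j}\|_{L^s}\le\sqrt s$. Hence $\|G_{t,j}\|_{L^s}=O(\sqrt{sT}\,b_j)$. Together with~\eqref{eq:kappa} and~\eqref{eq:coord}, this proves~\eqref{eq:O2}.

\paragraph{The gradient at the fixed point.}
Let $\bar g(u)=\frac1m\sum_ig(u,x_i)$. We apply Lemma~\ref{lem:bernstein} to each coordinate. If $k\ge2$, then $\E g_j(u,x)^2\le\sigma_j^2$. If $k<2$, then $|g_j/\tau_j|\le1$ and~\eqref{eq:scalar} give
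\[
\E g_j(u,x)^2\le\tau_j^2/N_j=N_jb_j^2\le mb_j^2.
\]
For the range term, note that $1\le dp_{\max}\le p_{\max}/p_{\min}$, so
\[
sp_{\max}\le2+p_{\max}\ln(dp_{\max})+p_{\max}\ln(1/p_{\max})\le q+3.
\]
Thus $s\rho_0p_j\le1$, and $s\tau_j/m=s\sqrt{\rho_0p_j}\,b_j\le\sqrt s\,b_j$. Adding the bias from~\eqref{eq:scalar}, we obtain
\[
\|\bar g_j(u)-\mu_j(u)\|_{L^s}=O\big(\sqrt s\,(b_j+\sigma_j/\sqrt m)\big).
\]
By~\eqref{eq:kappa} and~\eqref{eq:coord},
\begin{equation}\label{eq:anchor}
\big(\E\|\bar g(u)-\mu(u)\|_*^2\big)^{1/2}=O\big(\sqrt s\,\kappa\|\alpha(p)\|_*\big).
\end{equation}

\paragraph{The failure of monotonicity.}
Fix $t$, and recall that $w_t$ is a function of $y$. Define
\[
H(y,x)=\max\big\{0,\ \ip{g(u,x)-g(w_t,x)}{w_t-u}\big\},\qquad V=\sum_jb_j|w_{t,j}-u_j|.
\]
Convexity of $\ell(\cdot,x)$ gives $\ip{\nabla\ell(u,x)-\nabla\ell(w_t,x)}{w_t-u}\le0$. Hence
\[
H(y,x)\le\sum_j|w_{t,j}-u_j|\Big(|\nabla_j\ell(u,x)-g_j(u,x)|+|\nabla_j\ell(w_t,x)-g_j(w_t,x)|\Big).
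\]
For a fresh sample $x'$,~\eqref{eq:scalar} therefore gives $\E[H(y,x')\mid y]\le2V$. Also $0\le H\le2N_{\max}V$, because $|g_j|\le N_jb_j$. With $q'=q/(q-1)\le2$, these two facts imply $\E H(y,x')^{q'}\le N_{\max}^{q'-1}\,\E(2V)^{q'}$. Therefore
\[
\|H(y,x')\|_{L^{q'}}\le2N_{\max}^{1/q}\,\|V\|_{L^2}.
\]

Next we check the moment hypothesis of Theorem~\ref{thm:reuse}. For every value of the query $w_l$, Jensen's inequality, $q\ge\max\{2,k\}$, and~\eqref{eq:scalar} give
\[
\E_x\|f_l(x)\|_2^q\le\sum_jp_j\,\E_x|g_j(w_l,x)/\tau_j|^q\le1/N_{\min}.
\]
So the theorem applies with $\theta=N_{\min}^{-1/q}$. By the choice of $q$,
\[
\theta N_{\max}^{1/q}=(p_{\max}/p_{\min})^{1/(2q)}\le\sqrt e<2.
\]
Since $V\le\|b\|_*\|w_t-u\|$, we conclude that for every $i$,
\begin{equation}\label{eq:defect}
\E H(y,x_i)\le2\,\E V+4\|V\|_{L^2}\le6\kappa\|\alpha(p)\|_*\big(\E\|w_t-u\|^2\big)^{1/2}.
\end{equation}

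\paragraph{Conclusion.}
The noise $Z_t$ is centered and independent of $w_t$. Thus
\begin{align*}
\E\ip{G_t}{w_t-u}&=\frac1m\sum_i\E\ip{g(w_t,x_i)}{w_t-u}\\
&\ge\ip{\mu(u)}{\E w_t-u}+\E\ip{\bar g(u)-\mu(u)}{w_t-u}-\frac1m\sum_i\E H(y,x_i).
\end{align*}
Bound the middle term by Cauchy--Schwarz and~\eqref{eq:anchor}, and the last term by~\eqref{eq:defect}. This proves~\eqref{eq:O1}. \qed

\paragraph{Proof of Remark~\ref{rem:nonconvex}.}
Convexity of the individual losses was used only to prove~\eqref{eq:O1}. Suppose that $k\le2$ and $p$ is uniform. Then $q=2$, all $N_j$ equal some $N$, and $\theta=N^{-1/2}$. Take instead $H(y,x)=\ip{g(w_t,x)}{w_t-u}$. By~\eqref{eq:scalar}, $\E g_j(w,x)^2\le Nb_j^2$ for every $w$, so $\|H(y,x')\|_{L^2}\le\sqrt N\|V\|_{L^2}$. Theorem~\ref{thm:reuse} and the bias bound in~\eqref{eq:scalar} give
\[
\E\ip{G_t}{w_t-u}\ge\E\ip{\mu(w_t)}{w_t-u}-2\|V\|_{L^2}.
\]
Convexity of $L$ gives $\ip{\mu(w_t)}{w_t-u}\ge\ip{\mu(u)}{w_t-u}$, and~\eqref{eq:O1} follows. \qed

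\subsection{Proof of Corollary~\ref{cor:convex}}\label{app:cor}

Given a split $p^\circ$, call $p_j=(p^\circ_j+1/d)/2$ its \emph{mixed} version. It satisfies $\alpha_j(p)\le2\alpha_j(p^\circ)$ and $p_{\max}/p_{\min}\le2d$. Thus $q(p)=O(k+\log(2d))$.

For item 1, choose $p^\circ$ within a factor $2$ of the infimum in~\eqref{eq:Phi}, and let $p$ be its mixed version. Use the admissible norm with weights $a_j=\alpha_j(p)$ and exponent $s=2+\ln d$. Then $\|\alpha(p)\|_*=d^{1/s}\le e$. This norm is at most the $\ell_1$-norm with the same weights, so the diameter of $\cW$ is at most $4\Phi(\cW)$. Apply Theorem~\ref{thm:convex}.

For item 2, use the uniform split and unit weights. Then $q\le2k$ and $\|\alpha(p)\|_*=d^{1/s}\abar$. If $r\ge2$, take $s=2$; the Euclidean diameter is at most $d^{1/2-1/r}M$. If $r<2$, take $s=\min\{r/(r-1),\,2+\ln d\}$. The diameter in the corresponding norm is at most $M$, and $d^{1/s}\le e\,d^{1-1/r}$.

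For item 3, use the Euclidean norm and the mixed version of $p_j^\circ\propto\sigma_j^{2k/(2k-1)}$. Substitution gives
\[
\sum_j\sigma_j^2\,(p_j^\circ)^{-(k-1)/k}=\|\sigma\|_{2k/(2k-1)}^2.
\]
Hence $\|\alpha(p^\circ)\|_2\le\|\sigma\|_2/\sqrt n+\|\sigma\|_{2k/(2k-1)}(\sqrt\rho\,n)^{-(k-1)/k}$, and Theorem~\ref{thm:convex} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

Privacy is Lemma~\ref{lem:private}. Let $B$ be as in~\eqref{eq:B} for the Euclidean norm, for which $s=2$ and $\psi=\frac12\|\cdot\|_2^2$. Run $i$ has $n_i=\lfloor n/2^i\rfloor\ge2$ samples. Theorem~\ref{thm:frame} applies to it with $nB/n_i\le2^{i+1}B$ in place of $B$, since $\|\sigma\|_2\le\sqrt nB\le n_i^2\cdot nB/n_i$. By strong convexity, its starting point $w^0$ satisfies
\[
\omega\psi(w^*-w^0)=\frac\lambda{16}\|w^0-w^*\|_2^2\le\frac{L(w^0)-L(w^*)}8.
\]
Let $\Delta_i$ be the expected excess risk after run $i$, and let $\Delta_{J+1}$ be the initial excess risk. Then $\Delta_i\le\Delta_{i+1}/8+O(4^iB^2/\lambda)$. Unrolling this recurrence,
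\[
\Delta_1\le8^{-J}\Delta_{J+1}+O(B^2/\lambda)\sum_{i\ge1}8^{1-i}4^i=8^{-J}\Delta_{J+1}+O(B^2/\lambda).
\]
Every $w\in\cW$ satisfies $\frac\lambda2\|w-w^*\|_2^2\le L(w)-L(w^*)\le\|\sigma\|_2\|w-w^*\|_2$. Hence $\Delta_{J+1}\le2\|\sigma\|_2^2/\lambda\le2nB^2/\lambda$. As $8^{-J}\le64/n^3$, we obtain $\Delta_1=O(B^2/\lambda)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:signs} and~\ref{lem:lecam}}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $A\subseteq[n]$ be the set of records assigned the value $x^\nu$. It is independent of $\nu$. Given $A$, the datasets for any two values of $\nu$ differ in at most $|A|$ records. By Lemma~\ref{lem:cdp} and convexity of the KL divergence,
\[
I(\nu;\hat\nu\mid A)\le\rho\,\E|A|^2\le\rho(n^2\pi^2+n\pi)\le\frac m{256}+\frac{\sqrt{\rho m}}{16}\le\frac m8.
\]
The coordinates of $\nu$ are independent of each other and of $A$, so
\[
\sum_jI(\nu_j;\hat\nu_j)\le I(\nu;\hat\nu)\le I(\nu;\hat\nu\mid A)\le m/8.
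\]
Pinsker's inequality gives $\Pr[\hat\nu_j=\nu_j]\le\frac12+\sqrt{I(\nu_j;\hat\nu_j)/2}$. By concavity of the square root, the average of the right side over $j$ is at most $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lecam}]
Let $\gamma=1/(4\sqrt n)$. Then $\mathrm{KL}(\cD_+^n\|\cD_-^n)\le n\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac83n\gamma^2=\frac16$. By Pinsker's inequality, the two output laws are within total variation distance $1/2$. Excess risks are nonnegative, so the two expected excess risks sum to at least $\Gamma/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb-c}}\label{app:lb-c}

Write $\mathcal R=\mathcal R(\cW)$ and $t_m=\min\{1,\sqrt m/(\sqrt\rho\,n)\}^{(k-1)/k}$. Let $\cW_+$ be the set of points of $\cW$ with nonnegative coordinates. Since $\cW$ is convex and unconditional, it contains the box $\prod_j[-v_j,v_j]$ for every $v\in\cW_+$. Fix such a $v$.

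\paragraph{The non-private term.}
Take $\ell(w,x)=\ip xw$ and $x^\circ=\sigma$ in Lemma~\ref{lem:lecam}. Assumption~\ref{assn} holds for both distributions. At every $w$, the two excess risks sum to
\[
\frac1{4\sqrt n}\Big(\max_{u\in\cW}\ip\sigma u-\min_{u\in\cW}\ip\sigma u\Big)\ge\frac{\ip\sigma v}{2\sqrt n}.
\]
Therefore
\begin{equation}\label{eq:lb1}
\mathcal R\ge\frac{\ip\sigma v}{8\sqrt n}.
\end{equation}

\paragraph{The private term.}
Order the coordinates so that $\sigma_1v_1\ge\dots\ge\sigma_dv_d$, and fix $m\le d$. Take
\[
\ell(w,x)=\sum_{j\le m}|x_j|\cdot|w_j-v_j\sign(x_j)|.
\]
In Lemma~\ref{lem:signs}, let $x_j^\nu=\sigma_j\pi^{-1/k}\nu_j$ for $j\le m$, and $x_j^\nu=0$ otherwise. The natural subgradient has $|\nabla_j\ell(w,x)|\le|x_j|$, so Assumption~\ref{assn} holds. The population risk is
\[
L(w)=\pi^{(k-1)/k}\sum_{j\le m}\sigma_j|w_j-v_j\nu_j|,
\]
and its minimum over $\cW$ is $0$. Each $j\le m$ with $\sign(\priv_j)\ne\nu_j$ contributes at least $\pi^{(k-1)/k}\sigma_mv_m$. Since $\pi^{(k-1)/k}\ge t_m/16$, Lemma~\ref{lem:signs} gives
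\begin{equation}\label{eq:lb2}
\mathcal R\ge\frac{m\,\sigma_mv_m\,t_m}{64}\qquad\text{for every }m\le d.
\end{equation}

For the unit $\ell_r$-ball with every $\sigma_j=1$, take $v_j=d^{-1/r}$ and $m=d$. Then~\eqref{eq:lb1} and~\eqref{eq:lb2} give $\mathcal R=\Omega(d^{1-1/r}\abar)$.

\paragraph{General unconditional sets.}
For $p$ in the closed simplex and $v\in\cW_+$, let
\[
F(p,v)=\sum_j\sigma_jv_j\,(1+\rho n^2p_j)^{-\frac{k-1}{2k}}.
\]
This function is continuous, convex in $p$, and linear in $v$, and both domains are compact and convex. By the minimax theorem, $\min_p\max_vF=\max_v\min_pF$.

Given $v$, order the coordinates as above. Choose $p_j=1/(jH_d)$, where $H_d=\sum_{j\le d}1/j$. By~\eqref{eq:lb2},
\[
F(p,v)\le\sqrt{H_d}\sum_j\sigma_jv_jt_j\le\sqrt{H_d}\sum_j\frac{64\mathcal R}j=64H_d^{3/2}\mathcal R.
\]
Hence $\min_p\max_vF\le64H_d^{3/2}\mathcal R$. By continuity, the infimum over strictly positive $p$ has the same value.

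Finally, for $w,w'\in\cW$, the vector $(|w_j-w_j'|/2)_j$ lies in $\cW_+$. Also $\min\{1,1/x\}\le2/(1+x)$ for $x>0$. Using these two facts and~\eqref{eq:lb1},
\[
\Phi(\cW)\le\frac2{\sqrt n}\max_{v\in\cW_+}\ip\sigma v+2\sqrt2\,\inf_p\max_{v\in\cW_+}F(p,v)=O\big(\log^{3/2}(2d)\,\mathcal R\big).
\]
This is the first claim of the theorem. \qed

\end{document}
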